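# A Short Analysis of the Averaged Models of the Inverse-Power Recursive Total Least-Squares Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—Arablouei, Doğançay, and Werner analyzed the inverse-power recursive total least-squares (RTLS) algorithm through two averaged models. We give a shorter analysis of the same models. We solve the mean model in closed form and show that it converges to the true parameters unless it starts on one hyperplane. For Gaussian input and input noise, under the usual independence assumption, one scalar variance formula and one weighted sum settle the mean-square model. They give a necessary and sufficient stability condition and the exact steady-state mean-square deviation (MSD), whose leading term is the known formula. The earlier bound on the forgetting factor does not always stabilize this model, and we correct it.

*Index Terms*—Adaptive filtering; errors in variables; inverse iteration; mean-square stability; total least-squares.

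## I. INTRODUCTION

Noise in the input of a linear system biases the least-squares estimate of its parameters. The total least-squares (TLS) method accounts for this noise by taking its estimate from the minor eigenvector of an augmented covariance matrix [1]. Inverse iteration can track that eigenvector as the data arrive [2], [3].

In [3], an RTLS algorithm of this kind is implemented with dichotomous coordinate-descent (DCD) iterations. It is analyzed by treating the DCD solutions as exact and replacing sample statistics with their averages. The main result has three parts: convergence in the mean to the true parameters, mean-square stability above a bound on the forgetting factor, and an approximate formula for the steady-state MSD. The first part is obtained by verifying and inverting a matrix identity that depends on the iterates. The others use two fourth-moment matrices, a spectral-radius inequality, and a truncated variance recursion.

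We know of no other treatment of all three parts. The first can also be deduced from the theory of the power method [4, Sec. 8.2]. One finds the minor eigenvector and spectral gap of the augmented matrix, proves convergence of the normalized iterates, and transfers it to the weights, as is done for batch TLS in [5].

In this paper, we work directly with the weights. In the mean model, the weight error and an affine function of the weights acquire the same scalar factor at each step. Eliminating that factor solves the recursion, with no augmented eigenproblem and no iterate-dependent matrix to invert. In the mean-square model, we keep the a priori error whole instead of splitting it into weight-error and noise terms. Each coordinate is then driven by a product of two scalars, and one variance calculation replaces both fourth-moment matrices. No result of [3] is used in the proofs.

The idea of linearizing the mean recursion is from [3]. Working in the eigenbasis of the input covariance, and the form of the resulting stability condition, go back to analyses of the least-mean-square algorithm [6], [7]. A related mean-square analysis of bias-compensated recursive least-squares (RLS) appears in [8].

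We recover the first and third parts under the assumptions used in [3]. The second is false as printed for the model from which it is derived. We replace it with a necessary and sufficient condition, which covers every case in which the printed claim holds. We also show that a slightly different averaging is stable for every forgetting factor. As in [3], the results concern the averaged models. We do not bound the difference between these models and the algorithm.

## II. SIGNAL AND SYSTEM MODEL

The unknown vector $\mathbf h\in\mathbb R^L$ is observed through

$$\tilde{\mathbf x}_n=\mathbf x_n+\mathbf u_n,\qquad \tilde y_n=\mathbf h^T\mathbf x_n+v_n. \tag{1}$$

Throughout, we assume the following.

A1: The input $\mathbf x_n$ and the noises $\mathbf u_n$ and $v_n$ are mutually independent and have zero mean. Their covariances are $\mathbf R$, $\eta\mathbf I$, and $\xi$, where $\mathbf R$ is positive-definite and $\eta,\xi>0$.

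Let $\lambda\in(0,1)$ be the forgetting factor, and put $\mu=1-\lambda$ and $\gamma=\xi/\eta$. The sample statistics are

$$\boldsymbol\Phi_n=\lambda\boldsymbol\Phi_{n-1}+\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T,\qquad \mathbf z_n=\lambda\mathbf z_{n-1}+\tilde y_n\tilde{\mathbf x}_n,\qquad \tau_n=\lambda\tau_{n-1}+\tilde y_n^2. \tag{2}$$

We write $\zeta_{\min}\{\cdot\}$ and $\zeta_{\max}\{\cdot\}$ for the extreme eigenvalues of a matrix with positive spectrum.

## III. ALGORITHM DESCRIPTION

This section recalls the algorithm and the approximations that define the two models of [3]. Our analysis of the models involves no further approximation.

### A. Recursive Total Least-Squares

With exact DCD solutions, the estimate $\mathbf w_n$ solves the linear equation [3, eqs. (10), (11)]

$$\boldsymbol\Phi_n\mathbf w_n-\mathbf z_n=\gamma^{-1}(\tau_n-\mathbf z_n^T\mathbf w_n)\,\mathbf w_{n-1}. \tag{3}$$

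We denote the weight error by $\mathbf e_n=\mathbf w_n-\mathbf h$. In each model, time is counted from the instant at which averaging begins.

### B. Mean Model

Replace $\mu\boldsymbol\Phi_n$, $\mu\mathbf z_n$, and $\mu\tau_n$ with their limiting expectations $\mathbf R+\eta\mathbf I$, $\mathbf{Rh}$, and $\mathbf h^T\mathbf{Rh}+\xi$. Call the resulting deterministic weights $\bar{\mathbf w}_n$, and let $\bar{\mathbf e}_n=\bar{\mathbf w}_n-\mathbf h$. Then (3) becomes

$$\mathbf R\bar{\mathbf e}_n+\eta\bar{\mathbf w}_n=\eta c_n\bar{\mathbf w}_{n-1},\qquad c_n=1-\xi^{-1}\mathbf h^T\mathbf R\bar{\mathbf e}_n. \tag{4}$$

This is [3, eq. (24)], where $\bar{\mathbf w}_n$ represents $E[\mathbf w_n]$.

### C. Mean-Square Model

On the right of (3), replace the scalar factor with $\eta/\mu$ and $\mathbf w_{n-1}$ with $\mathbf w_n$. This gives $\acute{\boldsymbol\Phi}_n\mathbf w_n=\mathbf z_n$, where

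$$\acute{\boldsymbol\Phi}_n=\boldsymbol\Phi_n-\mu^{-1}\eta\mathbf I=\lambda\acute{\boldsymbol\Phi}_{n-1}+\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T-\eta\mathbf I. \tag{5}$$

Subtracting $\lambda\acute{\boldsymbol\Phi}_{n-1}\mathbf w_{n-1}=\lambda\mathbf z_{n-1}$ leaves

$$\acute{\boldsymbol\Phi}_n(\mathbf e_n-\mathbf e_{n-1})=\varepsilon_n\tilde{\mathbf x}_n+\eta\mathbf w_{n-1}, \tag{6}$$

where $\varepsilon_n=\tilde y_n-\mathbf w_{n-1}^T\tilde{\mathbf x}_n$ is the a priori error. Replacing $\acute{\boldsymbol\Phi}_n$ with its limiting expectation $\mu^{-1}\mathbf R$ gives the model

$$\mathbf e_n=\mathbf e_{n-1}+\mu\mathbf R^{-1}(\varepsilon_n\tilde{\mathbf x}_n+\eta\mathbf w_{n-1}). \tag{7}$$

Since $\varepsilon_n=v_n-\mathbf h^T\mathbf u_n-\tilde{\mathbf x}_n^T\mathbf e_{n-1}$, equations (6) and (7) are exactly [3, eqs. (36), (38)], where the error vector is $-\mathbf e_n$.

## IV. PERFORMANCE ANALYSIS

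### A. Assumptions

The mean model needs nothing beyond A1. For the mean-square model, we add two assumptions.

A2: The vectors $\mathbf x_n$ and $\mathbf u_n$ are Gaussian.

A3: The triple $(\mathbf x_n,\mathbf u_n,v_n)$ is independent of $\mathbf w_{n-1}$, and $E[\|\mathbf w_0\|^2]<\infty$.

Both are used in [3]. Gaussianity is not listed there, but it enters the fourth-moment calculations through Isserlis' theorem. Independence enters through statement C1 of [3]. It holds when the data are independent over time and of $\mathbf w_0$.

### B. Mean Convergence

Let $\bar{\mathbf w}_n$ be any sequence satisfying (4), and put $d_n=\gamma+\mathbf h^T\bar{\mathbf w}_n$. Multiplying (4) by $\eta^{-1}\mathbf h^T$ and using $\mathbf h^T\mathbf R\bar{\mathbf e}_n=\xi(1-c_n)$, we get

$$d_n=c_nd_{n-1}. \tag{8}$$

Subtracting $\eta c_n\mathbf h=\eta\mathbf h-\gamma^{-1}\mathbf{hh}^T\mathbf R\bar{\mathbf e}_n$ from (4), we get

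$$\bar{\mathbf e}_n=c_n\mathbf K\bar{\mathbf e}_{n-1},\qquad \mathbf K=\eta\left(\eta\mathbf I+\mathbf R+\gamma^{-1}\mathbf{hh}^T\mathbf R\right)^{-1}. \tag{9}$$

Here $\mathbf R+\gamma^{-1}\mathbf{hh}^T\mathbf R$ is similar to the positive-definite matrix $\mathbf R^{1/2}(\mathbf I+\gamma^{-1}\mathbf{hh}^T)\mathbf R^{1/2}$. Thus $\mathbf K$ exists, is diagonalizable, and has spectral radius

$$\rho=\frac{\eta}{\eta+\zeta_{\min}\{\mathbf R+\gamma^{-1}\mathbf{hh}^T\mathbf R\}}<1. \tag{10}$$

With $\pi_n=c_1\cdots c_n$, we have $d_n=\pi_nd_0$ and $\bar{\mathbf e}_n=\pi_n\mathbf K^n\bar{\mathbf e}_0$. Therefore

$$\pi_n(d_0-\mathbf h^T\mathbf K^n\bar{\mathbf e}_0)=d_n-\mathbf h^T\bar{\mathbf e}_n=\gamma+\|\mathbf h\|^2>0,$$

and eliminating $\pi_n$ gives

$$\bar{\mathbf e}_n=\frac{\gamma+\|\mathbf h\|^2}{d_0-\mathbf h^T\mathbf K^n\bar{\mathbf e}_0}\,\mathbf K^n\bar{\mathbf e}_0. \tag{11}$$

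If $d_0\ne0$, this is $O(\rho^n)$. If $d_0=0$, then $d_n=0$ for all $n$, which rules out convergence to $\mathbf h$. We have proved the first result.

**R1:** *Under A1, a solution of (4) converges to $\mathbf h$ if and only if $\gamma+\mathbf h^T\bar{\mathbf w}_0\ne0$. In that case, $\|\bar{\mathbf w}_n-\mathbf h\|=O(\rho^n)$.*

The rate is that of [3, eq. (27)]. The condition holds for $\bar{\mathbf w}_0=\mathbf 0$. It is also implicit in [3], whose proof inverts $\mathbf I+\gamma^{-1}\bar{\mathbf w}_n\mathbf h^T$, a matrix with determinant $d_n/\gamma$.

### C. Variance Recursion

An orthogonal change of coordinates preserves A1–A3, (7), and the MSD $E[\|\mathbf e_n\|^2]$. We may therefore take $\mathbf R=\operatorname{diag}\{r_1,\dots,r_L\}$. In these coordinates, define

$$\sigma^2=\xi+\eta\|\mathbf h\|^2,\qquad p_l=r_l+\eta,\qquad k_l=\frac{p_l^2}{r_l^2},\qquad g_l=\frac{\sigma^2p_l+\eta^2h_l^2}{r_l^2}.$$

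Condition on $\mathbf w_{n-1}=\mathbf w=\mathbf h+\mathbf e$. By A3, this does not change the law of the current data. Since $\varepsilon_n=v_n-\mathbf e^T\mathbf x_n-\mathbf w^T\mathbf u_n$, the conditional moments are

$$\begin{aligned}
E[\varepsilon_n\tilde x_{l,n}]&=-r_le_l-\eta w_l=-(p_le_l+\eta h_l),\\
E[\varepsilon_n^2]&=\sigma^2+2\eta\mathbf h^T\mathbf e+\sum_jp_je_j^2.
\end{aligned} \tag{12}$$

Write $\varepsilon_n=\alpha\tilde x_{l,n}+\varepsilon'$ with $\alpha=E[\varepsilon_n\tilde x_{l,n}]/p_l$. The remainder $\varepsilon'$ is $v_n$ plus a linear function of the Gaussian pair $(\mathbf x_n,\mathbf u_n)$ that is uncorrelated with $\tilde x_{l,n}$. It is thus independent of $\tilde x_{l,n}$. Hence $E[\varepsilon_n^2\tilde x_{l,n}^2]=3\alpha^2p_l^2+p_lE[\varepsilon'^2]$, that is,

$$\operatorname{var}[\varepsilon_n\tilde x_{l,n}]=p_lE[\varepsilon_n^2]+(p_le_l+\eta h_l)^2. \tag{13}$$

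By (7) and (12), the conditional mean of $e_{l,n}$ is $\lambda e_l$. Its conditional variance is $\mu^2/r_l^2$ times (13).

Now remove the conditioning. We have $E[\mathbf e_n]=\lambda^nE[\mathbf e_0]$, so the terms of (13) that are linear in $\mathbf e$ have expectations tending to zero. The moments $m_{l,n}=E[e_{l,n}^2]$ are finite by induction and satisfy

$$m_{l,n}=(\lambda^2+\mu^2k_l)\,m_{l,n-1}+\mu^2\frac{p_l}{r_l^2}\sum_jp_jm_{j,n-1}+\mu^2g_l+o(1) \tag{14}$$

as $n\to\infty$. We abbreviate this to $\mathbf m_n=\mathbf F\mathbf m_{n-1}+\mu^2\mathbf g+o(1)$. All entries of $\mathbf F$ and $\mathbf g$ are positive.

### D. Mean-Square Convergence

Put $\delta_l=1+\lambda-\mu k_l$, so that $\lambda^2+\mu^2k_l=1-\mu\delta_l$. If some $\delta_l\le0$, then $m_{l,n}\ge m_{l,n-1}+\mu^2g_l+o(1)$, and the MSD tends to infinity.

Otherwise, define

$$\theta=\mu\sum_l\frac{k_l}{\delta_l},\qquad V(\mathbf a)=\sum_l\frac{p_la_l}{\delta_l}.$$

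Summing the rows of $\mathbf F$ with the weights $p_l/\delta_l$ gives

$$V(\mathbf{Fa})=V(\mathbf a)-\mu(1-\theta)\sum_lp_la_l. \tag{15}$$

If $\theta\ge1$, then $V(\mathbf m_n)\ge V(\mathbf m_{n-1})+\mu^2V(\mathbf g)+o(1)$, and the MSD again tends to infinity.

If $\theta<1$, then, with absolute values taken entrywise,

$$V(|\mathbf{Fa}|)\le V(\mathbf F|\mathbf a|)\le\left[1-\mu(1-\theta)\min_l\delta_l\right]V(|\mathbf a|).$$

Thus $\mathbf F$ is a contraction in the norm $V(|\cdot|)$, and $\mathbf m_n$ converges to the unique solution of $\mathbf m=\mathbf{Fm}+\mu^2\mathbf g$.

The stability condition is therefore

$$\min_l\delta_l>0\quad\text{and}\quad\theta<1. \tag{16}$$

It holds whenever every $\delta_l$ exceeds $\mu\sum_jk_j$. This is the inequality $\mu(\sum_jk_j+\max_lk_l+1)<2$, or

$$\lambda>1-\frac{2}{\operatorname{tr}\{(\mathbf I+\eta\mathbf R^{-1})^2\}+\left(1+\eta/\zeta_{\min}\{\mathbf R\}\right)^2+1}. \tag{17}$$

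When all the $k_l$ are equal, (16) and (17) are equivalent. We have proved the second result.

**R2:** *Under A1–A3, the MSD of (7) has a finite limit, independent of the initial weights, if (16) holds. Otherwise it tends to infinity. The bound (17) implies (16), and is equivalent to it when $\mathbf R$ is a multiple of $\mathbf I$.*

### E. Mean-Square Deviation

Assume (16), and let $J=\sum_lp_lm_l$. The fixed-point equation reads $m_l=(\mu/\delta_l)(g_l+p_lJ/r_l^2)$. Multiplying by $p_l$ and summing determines $J$, so

$$\lim_{n\to\infty}E[\|\mathbf e_n\|^2]=\sum_l\frac{\mu}{\delta_l}\left(g_l+\frac{p_lJ}{r_l^2}\right),\qquad J=\frac{\mu}{1-\theta}\sum_l\frac{p_lg_l}{\delta_l}. \tag{18}$$

Since $k_l>1$, we have $\delta_l<2\lambda$. Hence the limit exceeds

$$\frac{\mu}{2\lambda}\sum_lg_l=\frac{1-\lambda}{2\lambda}\,\eta\operatorname{tr}\left\{\mathbf R^{-2}\left[(\|\mathbf h\|^2+\gamma)(\mathbf R+\eta\mathbf I)+\eta\mathbf{hh}^T\right]\right\}, \tag{19}$$

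which is the approximation in [3, eq. (49)]. As $\lambda\to1$, we have $\delta_l=2\lambda+O(\mu)$, $\theta=O(\mu)$, and $J=O(\mu)$. Inserting these in (18) proves the third result.

**R3:** *Under A1–A3 and (16), the steady-state MSD of (7) is (18). It exceeds (19), and the excess is $O((1-\lambda)^2)$ as $\lambda\to1$ with $\mathbf R$, $\mathbf h$, $\eta$, and $\xi$ fixed.*

### F. An Alternative Averaging

The restriction on $\lambda$ depends on where the averaging is done. By (5), equation (6) is identical to

$$\acute{\boldsymbol\Phi}_n\mathbf e_n=\lambda\acute{\boldsymbol\Phi}_{n-1}\mathbf e_{n-1}+\mathbf s_n,\qquad \mathbf s_n=(\tilde y_n-\mathbf h^T\tilde{\mathbf x}_n)\tilde{\mathbf x}_n+\eta\mathbf h.$$

The averaging assumption of [3] also permits replacing both matrices here with $\mu^{-1}\mathbf R$, in the spirit of classical RLS analysis [9]. In place of (7), this gives

$$\mathbf e_n=\lambda\mathbf e_{n-1}+\mu\mathbf R^{-1}\mathbf s_n. \tag{20}$$

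Setting $\mathbf e=\mathbf 0$ in (12) and (13) shows that $E[\mathbf s_n]=\mathbf 0$ and $E[\|\mathbf R^{-1}\mathbf s_n\|^2]=\sum_lg_l$. Under A1–A3, it follows that

$$E[\|\mathbf e_n\|^2]=\lambda^2E[\|\mathbf e_{n-1}\|^2]+\mu^2\sum_lg_l.$$

Thus (20) is mean-square stable for every $\lambda\in(0,1)$, including the whole range claimed in [3]. Its steady-state MSD is $\mu(1+\lambda)^{-1}\sum_lg_l$, which also differs from (19) by $O(\mu^2)$.

## V. EXAMPLES

The bound stated for (7) in [3, eq. (46)] is

$$\lambda>1-\frac{2}{\operatorname{tr}\{\mathbf R^{-1}\}\zeta_{\max}\{\mathbf R\}+\left(1-\eta/\zeta_{\min}\{\mathbf R\}\right)^2+1}. \tag{21}$$

For $\mathbf R=\mathbf I$, its denominator is $L+(1-\eta)^2+1$. By R2, the exact threshold has the larger denominator $(L+1)(1+\eta)^2+1$. Hence, for every $L$ and every $\eta>0$, some forgetting factors satisfy (21) while the MSD of (7) diverges. For instance, with $L=64$ and $\eta=1$, (21) admits $\lambda=0.99$, but stability requires $\lambda>259/261\approx0.9923$.

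The discrepancy comes from the fourth moment in [3, eq. (44)]. For $L=1$ and $\mathbf R=\eta=1$, the noisy input is Gaussian with variance 2. Then $E[(\tilde x_n^2-1)^2]=12-4+1=9$, whereas that equation assigns this moment the value 2.

For colored input and weak input noise, the corrected bound can be less restrictive than (21). The simulations in [3] use $L=8$, $\operatorname{tr}\{\mathbf R^{-1}\}=12.82$, and $\zeta_{\max}\{\mathbf R\}=1.8$. As $\eta\to0$, the threshold in (21) tends to about $0.92$, and that in (17) tends to $0.8$.

The exceptional case in R1 also occurs. For $L=1$ and $\mathbf R=\mathbf h=\eta=\xi=1$, the constant sequence $\bar w_n=-1$ solves (4).

## VI. CONCLUSION

We gave a short, self-contained analysis of the two averaged RTLS models of [3]. Eliminating one scalar factor solved the mean model and proved its convergence from outside one hyperplane. For Gaussian input and input noise under the independence assumption, the variance formula (13) and the weighted sum (15) gave the exact stability region and steady-state MSD of the mean-square model. For that model, they confirm the earlier MSD formula to first order in $1-\lambda$ and correct the earlier bound on the forgetting factor.
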